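# The sample size of weighted independent sampling in lattice models and its relationship to the convergence of the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of single site probabilities in a finite state, finite range, translation invariant lattice model without hard constraints. The data are an IID sample from a product proposal on $d$ sites, of which only the total log weight and the value of the integrand are recorded. Nonnegative weights common to all sites require exponentially many proposals in the worst case, unless the interaction is trivial. We show that with weights of either sign, $d^{O(\log(1/\varepsilon))}$ proposals give error $\varepsilon$ at all inverse temperatures in $[0,b]$ if and only if the Gibbs sampler has relaxation time $O(d)$ at each of them. Both properties are understood uniformly over finite regions and boundary conditions, and the necessity holds for every estimate based on the recorded values. For integer valued interactions and all but countably many $\varepsilon$, the optimal sample size either has exact order $d^k$, for an integer $k$ that we identify, or exceeds every power of $d$. For the ferromagnetic Ising model without field in two or more dimensions, it is polynomial for every fixed $\varepsilon$ exactly when the inverse temperature is at most critical.

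*Key words:* Extrapolation, Gibbs sampler, importance sampling, independent proposals, Ising model, signed weights, strong spatial mixing.

## 1 Introduction

Let $p$ be a proposal distribution and $H$ a bounded function. Put $Z(\beta)=E_pe^{\beta H}$, and let the target $\pi_\beta$, $\beta\ge0$, have density $w=e^{\beta H}/Z(\beta)$ with respect to $p$. We wish to estimate $\mu(\beta)=E_{\pi_\beta}h$ from independent draws $Y^1,\dots,Y^N$ from $p$. Gåsemyr (2002) treats importance sampling, rejection sampling, the independent Metropolis–Hastings chain and the self regenerative chains as different choices of nonnegative weights in the formula

$$\hat\mu=\sum_{n=1}^N W^nh(Y^n)\Big/\sum_{n=1}^N W^n.\tag{1}$$

In the standard versions of these algorithms, the weights are computed from the values $w(Y^n)$ and auxiliary random numbers. That paper closes by observing that a single proposal seldom fits a complex target. It singles out componentwise use within a Gibbs sampler as a role that importance sampling cannot fill.

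Later work has quantified the difficulty. Chatterjee and Diaconis (2018) show that when $\log w$ is concentrated, importance sampling needs a sample size of roughly the exponential of the Kullback–Leibler divergence. This divergence is typically proportional to the number $d$ of components. See also Agapiou et al. (2017), and Block and Shetty (2026) for general estimates of normalizing constants. Local weights can remove the dependence on $d$ (Rebeschini and van Handel (2015), Iso and Wang (2026)). Like the Gibbs sampler, however, they need access to the separate terms of $H$.

We ask how much of the advantage that the Gibbs sampler draws from weak dependence can be recovered from the total weights alone. For the following models there is a complete criterion.

**Example 1.** Let $\mathcal Q$ be a finite set, $\nu$ a strictly positive distribution on $\mathcal Q$, and $r,s\ge1$ integers. The translates of $\{0,\dots,r\}^s$ in $\mathbb Z^s$ are called cells. The interaction $\Phi$ is a real valued function of the configuration in a cell, the same for all cells. For a finite region $\Lambda\subset\mathbb Z^s$ and a boundary condition $\tau\in\mathcal Q^{\Lambda^c}$, put

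$$p=\nu^{\otimes\Lambda},\qquad H(x)=\sum_{\text{cells }e:\ e\cap\Lambda\ne\emptyset}\Phi(x_e),\tag{2}$$

where $x\in\mathcal Q^\Lambda$ is extended by $\tau$. We use the distance $\operatorname{dist}(u,v)=\lceil\|u-v\|_\infty/r\rceil$.

Our main result, theorem 5, concerns single site probabilities in these models, uniformly in $\Lambda$ and $\tau$. They can be estimated from the total weights with $d^{O(\log(1/\varepsilon))}$ proposals for all $\beta\in[0,b]$ if and only if the Gibbs sampler has relaxation time $O(d)$ for all these $\beta$. The estimate has the form (1), but the weights may be negative.

**Example 2.** The Ising model has $\mathcal Q=\{-1,1\}$, $\nu$ uniform, $r=1$ and $\Phi(x)=\sum_{i=1}^sx_0x_{e_i}$, where the $e_i$ are the unit vectors. The proposals are arrays of fair coin tosses. Theorem 6 shows for $s\ge2$ that polynomially many of them give any fixed accuracy if and only if $\beta$ is at most the critical value $\beta_c$.

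Several ingredients are old. Expanding around the sampled distribution goes back to Zwanzig (1954), and reweighting to nearby temperatures was developed by Ferrenberg and Swendsen (1988). Analytic continuation from $\beta=0$ underlies the deterministic algorithms of Barvinok (2016), which take the whole model as input. Extrapolation from noisy values is analysed by Demanet and Townsend (2019). The links between spatial mixing, analyticity and the Gibbs sampler are due to Dobrushin and Shlosman (1987) and Stroock and Zegarlinski (1992). Sample sizes governed by the first informative moment occur in multi-reference alignment (Bandeira et al. (2020)). To our knowledge, the characterization of the mixing regime by a sample size, the exact exponents, and the threshold in example 2 are new.

Section 2 constructs the weights and bounds their error, also for continuous components and dependent proposals. Section 3 gives lower bounds for arbitrary estimates and the exact order of the sample size. Section 4 contains the comparison with the Gibbs sampler, and section 5 discusses the scope of the results.

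We end the introduction with terminology for example 1, where $\Phi$ and $\nu$ are regarded as fixed.

**Definition 1** *A problem consists of $\Lambda,\tau$, a site $v\in\Lambda$ and a set $A\subseteq\mathcal Q$. Its integrand is $h(x)=I(x_v\in A)$. An estimate is a possibly randomized function of the pairs $(H(Y^n),h(Y^n))$, $n\le N$. It may depend on $\Phi,\nu,\beta,d,\varepsilon$. We let $N_\beta(d,\varepsilon)$ be the least $N\ge1$ for which one estimate satisfies $E|\hat\mu-\mu(\beta)|\le\varepsilon$ for all problems with $|\Lambda|\le d$, and we put*

$$\kappa_\beta(\varepsilon)=\limsup_{d\to\infty}\frac{\log N_\beta(d,\varepsilon)}{\log d}.$$

Quantities belonging to a second problem are marked with a tilde.

**Definition 2** *Two problems with the same $v$ and $A$ coincide below distance $k$ if every $u$ with $\operatorname{dist}(u,v)<k$ either lies in both regions, or lies in neither and has $\tau_u=\tilde\tau_u$. Let $\psi_\beta(k)$ be the supremum of $|\mu(\beta)-\tilde\mu(\beta)|$ over such pairs. Strong spatial mixing holds at $\beta$ if $\psi_\beta(k)$ decays exponentially in $k$.*

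*The Gibbs sampler has linear relaxation time at $\beta$ if there is a $C$ such that for all $\Lambda,\tau$ and $f$*

$$\operatorname{var}_{\pi_\beta}f\le C\sum_{v\in\Lambda}E_{\pi_\beta}\operatorname{var}(f\mid X_u,\ u\ne v).$$

The last condition says that the random scan, single site Gibbs sampler has spectral gap at least $1/(C|\Lambda|)$. The letters $c,C$ denote positive constants that do not depend on $d$ and may change from line to line. We write $\|\cdot\|_2$ for the root mean square.

## 2 The extrapolated importance sampler (EIS)

### 2.1 The need for negative weights

The following observation applies to every algorithm that produces one nonnegatively weighted sample, however the weights are computed.

**Proposition 1** *In example 1, suppose that $\beta>0$ and that $H$ is nonconstant for some $\Lambda,\tau$. There is a $\delta>0$ such that for every $d$ one can find $\Lambda,\tau,A$, with $|\Lambda|=d$, having the following property. If (1) is used with nonnegative weights that are not all zero and are the same for all $v$, then*

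$$\max_{v\in\Lambda}E|\hat\mu-\mu(\beta)|\ge\delta-\sqrt{\log N/(2d)}.$$

Proof: Changing one site at a time shows that $H$ is nonconstant for some region with a single site. Its target $\nu_\beta$ differs from $\nu$, so $\delta=\nu_\beta(A)-\nu(A)>0$ for some $A$. Take $d$ well separated copies of this site with its surrounding boundary values. The average of $\hat\mu$ over $v$ is at most $\max_n d^{-1}\sum_vI(Y^n_v\in A)$. By Hoeffding's lemma, the expectation of this maximum is at most $\nu(A)+\sqrt{\log N/(2d)}$. •

### 2.2 Definition and error bound

Let $|h|\le1$, and let $\hat\mu_{IS}(t)$ be the estimate (1) with $W^n=e^{tH(Y^n)}$. If $\operatorname{var}_{\pi_\beta}H\le\sigma^2$ for $0\le\beta\le2t$, then

$$\|\hat\mu_{IS}(t)-\mu(t)\|_2\le2N^{-1/2}e^{\sigma^2t^2/2}\tag{3}$$

(cf. Agapiou et al. (2017)). To see this, put $w=e^{tH}/Z(t)$ and let bars denote sample means. Then

$$\hat\mu_{IS}-\mu=\hat\mu_{IS}(1-\overline w)+(\overline{wh}-\mu),$$

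and each of the two terms has mean square at most $E_pw^2/N$. Moreover, $E_pw^2=Z(2t)Z(0)/Z(t)^2\le e^{\sigma^2t^2}$, because $(\log Z)''(\beta)=\operatorname{var}_{\pi_\beta}H$.

Thus importance sampling is cheap for $t$ of order $1/\sigma$. We shall extrapolate from such values to the interval $[0,1]$.

Let $D$ be the set of complex numbers at distance less than some $\eta>0$ from $[0,1]$. Let $\varphi$ be the conformal map of $D$ onto the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real and increasing on $[0,1]$. Put $\rho=\varphi(1)$ and $\lambda=\min_{[0,1]}\varphi'$, so that $0<\lambda\le\rho<1$.

For an integer $k\ge1$ and a number $\sigma\ge2\sqrt k$, define

$$a=\lambda\sqrt k/\sigma,\qquad t_i=ia/k,\qquad\beta_i=\varphi^{-1}(t_i),\qquad i=0,\dots,k.$$

Then $t_i\le\rho/2$ and $\beta_i\le\sqrt k/\sigma\le1/2$. Let $\ell_i(t)=\prod_{j\ne i}(t-t_j)/(t_i-t_j)$. The EIS weights for the target $\pi_\beta$ are

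$$W^n=\sum_{i=0}^k\ell_i(\varphi(\beta))\,\frac{e^{\beta_iH(Y^n)}}{\sum_{m=1}^Ne^{\beta_iH(Y^m)}}.\tag{4}$$

They sum to one and do not involve $h$. They depend on the sample only through differences of $H$, so $w$ is needed only up to proportionality.

**Theorem 1** *Suppose that $|h|\le1$, that $\mu$ extends analytically to $D$ with $|\mu|\le\Gamma$, and that $\operatorname{var}_{\pi_\beta}H\le\sigma^2$ on $[0,1]$, where $\sigma^2\ge4k$. Then for every $\beta\in[0,1]$ the weights (4) give*

$$\|\hat\mu-\mu(\beta)\|_2\le\frac{\Gamma\rho^{k+1}}{1-\rho}+\frac2{\sqrt N}\Big(\frac{9\sigma}{\lambda\sqrt k}\Big)^k.\tag{5}$$

Proof: Put $f=\mu\circ\varphi^{-1}$ and $t=\varphi(\beta)\in[0,\rho]$. For $\rho<R<1$, Hermite's formula gives

$$f(t)-\sum_j\ell_j(t)f(t_j)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=R}\frac{f(\zeta)}{\zeta-t}\prod_{j=0}^k\frac{t-t_j}{\zeta-t_j}\,d\zeta.$$

The ratio $|t-t_j|/(1-t_j)$ is at most $t$ when $t\ge t_j$, and at most $2t_j$ otherwise. In both cases it is at most $\rho$. Letting $R\to1$ bounds the interpolation error by the first term of (5).

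Next, $\hat\mu=\sum_i\ell_i(t)\hat\mu_{IS}(\beta_i)$. By (3), each $\hat\mu_{IS}(\beta_i)$ estimates $f(t_i)$ with error at most $2N^{-1/2}e^{k/2}$. Finally,

$$\sum_i|\ell_i(t)|\le\sum_i\frac{(k/a)^k}{i!\,(k-i)!}=\frac{(2k/a)^k}{k!}\le(2e/a)^k,$$

and $2e^{3/2}<9$. •

### 2.3 Targets with weakly dependent components

We now verify the assumptions of theorem 1 in a setting wider than example 1. There are at most $d$ components $x_v$, each with its own probability space. There is also a finite family of nonempty sets $e$ of components, again called cells, with repetitions allowed. Each cell has at most $\Delta$ members, and each component lies in at most $\Delta$ cells. The proposal has density proportional to $\exp\sum_eU_e(x_e)$ with respect to the product measure, with bounded $U_e$, and

$$H=\sum_eH_e(x_e),\qquad|H_e|\le\theta.$$

Example 1 has this form with $U_e=0$, $\Delta=(r+1)^s$ and $\theta=\max|\Phi|$.

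For $u\ne v$, let $c_\beta(v,u)$ be the supremum of

$$|\pi_\beta(X_v\in A\mid x_S)-\pi_\beta(X_v\in A\mid\tilde x_S)|$$

over all $A$, all sets $S$ containing $u$ but not $v$, and all $x_S,\tilde x_S$ differing only at $u$. For a set $B$ of components, let $\partial B$ consist of those outside $B$ that share a cell with a member of $B$. We say that $\mathrm{WD}(\beta,L)$ holds if every $v$ lies in a set $B_v$ with

$$|B_v|\le L,\qquad\sum_{u\in\partial B_v}c_\beta(v,u)\le\tfrac14.\tag{6}$$

**Theorem 2** *Fix $\Delta,\theta,b>0$ and a finite function $L$ on $[0,b]$. There are constants $C$ and $\rho<1$, depending only on these, with the following property. For every $\beta\in[0,b]$ and $d,k\ge1$, one choice of the parameters in (4), applied to $bH$ and $\beta/b$, gives*

$$\|\hat\mu-\mu(\beta)\|_2\le C2^j\rho^k+N^{-1/2}\big(C(1+d/k)\big)^{k/2}.\tag{7}$$

*This holds for every model as above satisfying $\mathrm{WD}(t,L(t))$ for all $t\in[0,b]$, and every $h$ with $|h|\le1$ that depends on at most $j$ components.*

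Proof: By rescaling we may take $b=1$. Lemma 1 below provides a disc around each $t\in[0,1]$, common to all the models. By compactness, the union of the open discs contains a domain $D$ as in section 2.2. On $D$ we have $|\mu|\le2^j$. Since there are at most $\Delta d$ cells, we also have $|Z'/Z|\le2^\Delta\theta\Delta d$ on $D$. Cauchy's estimate gives $\operatorname{var}_{\pi_t}H=(Z'/Z)'(t)\le C_1d$ on $[0,1]$. Now use theorem 1 with $\sigma^2=4k+C_1d$. •

The lemma is a version of the principle of Dobrushin and Shlosman (1987) that a finite size mixing condition implies analyticity. We give a direct proof.

**Lemma 1** *Given $\Delta,\theta,L$, there is an $\eta>0$ such that $\mathrm{WD}(\beta,L)$ implies the following for all complex $z$ with $|z-\beta|\le\eta$. We have $Z(z)\ne0$, and $|E_p(ge^{zH})/Z(z)|\le2^j$ whenever $|g|\le1$ and $g$ depends on at most $j$ components.*

Proof: Write $Z(z\mid x_S)=E_p(e^{zH}\mid x_S)$. When all these numbers are nonzero, define complex measures of total mass one by

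$$\pi_z(g\mid x_S)=E_p(ge^{zH}\mid x_S)/Z(z\mid x_S).$$

They factor into successive one component conditionals in any order. Let $\delta(z)$ be the supremum of

$$|\pi_z(g(X_v)\mid x_S)-\pi_\beta(g(X_v)\mid x_S)|\tag{8}$$

over $S$, $x_S$, $v\notin S$ and complex $g$ with $|g|\le1$. Every conditional marginal of $\pi_z$ on $j$ components then has variation norm at most $(1+\delta(z))^j$. Put $J=\Delta^2L$ and $\delta_0=1/(8J^2)$. It suffices to show that $\delta(z)$ is defined and at most $\delta_0$.

We first show that for small $\eta$ and $|z-\beta|\le\eta$,

$$\delta(z)\le\delta_0\quad\text{implies}\quad\delta(z)\le\tfrac34\delta_0.\tag{9}$$

Fix $S,x_S,v,g$ as in (8). List $\partial B_v\setminus S$ as $u_1,\dots,u_m$, where $m\le J$, and put

$$F_z(y)=\pi_z(g(X_v)\mid x_S,\ X_{u_1}=y_1,\dots,X_{u_m}=y_m).$$

All of $\partial B_v$ is fixed here, so cells that do not meet $B_v$ cancel. Let $H_B$ be the sum of the remaining $H_e$, so that $|H_B|\le\Delta L\theta$. Then $F_z$ is the ratio of the conditional $\pi_\beta$-expectations of $ge^{(z-\beta)H_B}$ and $e^{(z-\beta)H_B}$. With $\omega=e^{\eta\Delta L\theta}-1$ we obtain

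$$|F_z-F_\beta|\le2\omega/(1-\omega)\le\delta_0/16,$$

provided $\eta$ is small enough in terms of $\Delta,\theta,L$.

Now $\pi_z(g(X_v)\mid x_S)$ is the integral of $F_z$ against a product of $m$ successive kernels $P_i+R_i$. Here $P_i$ is the $\pi_\beta$-conditional distribution of $X_{u_i}$ given $x_S,y_1,\dots,y_{i-1}$, while $R_i$ has total mass zero and norm at most $\delta_0$. The product has norm at most 2, so replacing $F_z$ by $F_\beta$ changes the integral by at most $\delta_0/8$.

Expand the product. The term with no $R_i$ gives $\pi_\beta(g(X_v)\mid x_S)$. The terms with two or more contribute at most

$$(1+\delta_0)^m-1-m\delta_0\le(J\delta_0)^2=\delta_0/8.$$

In the term containing only $R_i$, this kernel acts on the function $y_i\mapsto\pi_\beta(g(X_v)\mid x_S,y_1,\dots,y_i)$. Any two values of that function differ by at most $2c_\beta(v,u_i)$. Since $R_i$ has mass zero, (6) shows that these terms together contribute at most $\delta_0/2$. This proves (9).

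Next put $z_t=\beta+t(z-\beta)$ for $0\le t\le1$. Call $t$ good if $\delta(z_t)$ is defined and at most $\delta_0$. Suppose that all $t<t_1$ are good, where $t_1=0$ is allowed. For these $t$,

$$\Big|\frac{\partial}{\partial t}\log Z(z_t\mid x_S)\Big|=|z-\beta|\,|\pi_{z_t}(H\mid x_S)|\le\eta2^\Delta\theta\Delta d.$$

Hence $|Z(z_t\mid x_S)|$ is bounded away from zero on $[0,t_1]$, uniformly in $S$ and $x_S$. As $H$ is bounded, the numerators and denominators in (8) are Lipschitz in $t$, uniformly in $S,x_S,v,g$. So $\delta(z_t)$ is defined and continuous near $t_1$.

We have $\delta(z_{t_1})\le\frac34\delta_0$, by (9) if $t_1>0$ and trivially if $t_1=0$. Thus all points of $[0,1]$ near $t_1$ are good. It follows that $t=1$ is good. •

## 3 Lower bounds and the exact order of the sample size

We return to example 1. The lower bounds use a standard two point inequality. If the data in two problems have distributions at total variation distance $T$, then the two mean absolute errors of any estimate add up to at least

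$$|\mu(\beta)-\tilde\mu(\beta)|\,(1-T).\tag{10}$$

### 3.1 A lower bound for arbitrary estimates

If the values of $\Phi$ are rationally independent, the exact value of $H$ reveals how often each of them occurs. The next definition accounts for this information.

**Definition 3** *Two problems agree to order $k$ if $\mu(z)-\tilde\mu(z)=O(z^k)$ as $z\to0$ whenever $\Phi$ is replaced by $\chi\circ\Phi$, for any $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb R$.*

For integer valued $\Phi$ we have $\chi\circ\Phi=\chi(1)\Phi$, so only $\Phi$ itself needs to be checked. The following locality property is familiar from high temperature expansions; see Regts (2023) for a related use.

**Lemma 2** *Problems that coincide below distance $k$ agree to order $k$.*

Proof: The argument applies to any interaction, so we write it for $\Phi$. Let $X,\tilde X$ be independent draws from the two proposals, extended by their boundary conditions. For each cell meeting $\Lambda\cup\tilde\Lambda$ put

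$$f_e=\exp\{z(\Phi(X_e)+\Phi(\tilde X_e))\}-1=O(z).$$

Then

$$\mu(z)-\tilde\mu(z)=\frac{E\big[(h(X)-h(\tilde X))\prod_e(1+f_e)\big]}{E\prod_e(1+f_e)}.$$

Expand the numerator, and consider the term belonging to a family of fewer than $k$ cells. Let $G$ consist of $v$ and all sites joined to $v$ by a chain of overlapping cells from the family. Every site of $G$ has distance less than $k$ from $v$. Every cell of the family is either contained in $G$ or disjoint from it.

Interchanging $X$ and $\tilde X$ on $G$ therefore preserves their joint distribution and every $f_e$ in the family. It changes the sign of $h(X)-h(\tilde X)$, so the term vanishes. The other terms are $O(z^k)$, and the denominator tends to 1. •

**Theorem 3** *Let $k\ge1$. If two problems agree to order $k$ and $|\mu(\beta)-\tilde\mu(\beta)|>2\varepsilon$, then $N_\beta(d,\varepsilon)\ge cd^k$ for some $c>0$ and all $d$.*

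Proof: It suffices to consider large $d$. Put $M=\lfloor d/(|\Lambda|+|\tilde\Lambda|)\rfloor$. Form one region from $M$ translates of each of the two regions, with their surrounding boundary values. Place them so far apart that cells meeting different translates are disjoint. The translates are then independent under both the proposal and the target.

Let $X_i,\tilde X_i$ be the proposed configurations on the $i$th pair, and put

$$\xi_i=H(X_i)+\tilde H(\tilde X_i),\qquad h_i=h(X_i),\qquad\tilde h_i=\tilde h(\tilde X_i).$$

The function (2) for the whole region is $S_M=\xi_1+\dots+\xi_M$. Consider the two problems on this region with integrands $h_1$ and $\tilde h_1$. Their answers are $\mu(\beta)$ and $\tilde\mu(\beta)$. One observation is $(S_M,h_1)$ in the first and $(S_M,\tilde h_1)$ in the second.

Put $a=E(h_1\mid S_M)$ and $\tilde a=E(\tilde h_1\mid S_M)$. For the interaction $\chi\circ\Phi$ we have

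$$E\big[(h_1-\tilde h_1)e^{z\chi(\xi_1)}\big]=Z(z)\tilde Z(z)(\mu(z)-\tilde\mu(z))=O(z^k).$$

Lemma 3 below therefore gives $E(a-\tilde a)^2=O(M^{-k})$.

The indicators $h_1,\tilde h_1$ have a common mean $\alpha$. We have $0<\alpha<1$, since otherwise they would equal the same constant and the answers would coincide. By symmetry, $a=E(M^{-1}\sum_ih_i\mid S_M)$. The inequalities of Jensen and Hoeffding give $E|a-\alpha|^{2k}=O(M^{-k})$. Hence $\alpha/2\le a\le(1+\alpha)/2$ outside an event of probability $O(M^{-k})$.

The squared Hellinger distance between the two distributions of one observation is consequently

$$E\big[(\sqrt a-\sqrt{\tilde a})^2+(\sqrt{1-a}-\sqrt{1-\tilde a})^2\big]\le\Big(\frac2\alpha+\frac2{1-\alpha}\Big)E(a-\tilde a)^2+O(M^{-k})=O(M^{-k}).$$

For $N$ observations this gives $T^2\le CNM^{-k}$. By (10), error at most $\varepsilon$ in both problems requires $T\ge1-2\varepsilon/|\mu(\beta)-\tilde\mu(\beta)|>0$. Thus $N\ge cM^k$. •

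The two problems constructed in this proof have the same target. Knowing its normalizing constant would therefore not help.

The remaining step is the following lemma. For $k=1$ it follows from the maximal correlation bound of Dembo, Kagan and Shepp (2001).

**Lemma 3** *Let $(\xi_i,f_i)$ be IID copies of a pair $(\xi,f)$ of real variables with finitely many values, and put $S_M=\sum_{i\le M}\xi_i$. Let $k\ge1$, and suppose that $E[f\chi(\xi)^j]=0$ for $0\le j<k$ and all $\mathbb Q$-linear $\chi$. Then*

$$E\big[E(f_1\mid S_M)^2\big]=O(M^{-k}).$$

Proof: Subtracting a constant from $\xi$ preserves the assumption, so let 0 be one of its values. The constant case is trivial. Otherwise the values generate a group isomorphic to $\mathbb Z^m$. We may thus regard $\xi$ as a vector whose support $\Omega$ contains 0 and generates $\mathbb Z^m$. Every $t\cdot\xi$ with $t\in\mathbb R^m$ is of the form $\chi(\xi)$. Hence

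$$G(t):=\frac{E(fe^{t\cdot\xi})}{Ee^{t\cdot\xi}}=O(|t|^k).$$

Let $q_0\in\mathbb R^\Omega$ be the distribution of $\xi$, and put $q_t(x)=q_0(x)e^{t\cdot x}/Ee^{t\cdot\xi}$. We shall construct a polynomial $P^*$ on $\mathbb R^\Omega$ with

$$P^*(q_t)=G(t)\ \text{ for all }t,\qquad P^*(q)=O(|q-q_0|^k)\ \text{ as }q\to q_0.\tag{11}$$

For $x\in\Omega$ we have $e^{t\cdot x}=q_t(x)q_0(0)/(q_t(0)q_0(x))$. Each unit vector is an integer combination of points of $\Omega$. So there are rational functions $R_i$, positive on the positive orthant, with $e^{t_i}=R_i(q_t)$ and $R_i(q_0)=1$.

Since $G$ is rational in $e^{t_1},\dots,e^{t_m}$, we can write

$$G(\log R_1(q),\dots,\log R_m(q))=P(q)/Q(q),$$

where $P,Q$ are polynomials, $Q$ is positive on the positive orthant, and $Q(q_0)=1$. It follows that $P(q)=O(|q-q_0|^k)$.

We also have $G(t)=\ell(q_t)$ for the linear function $\ell(q)=\sum_xq(x)E(f\mid\xi=x)$. Thus $P=\ell Q$ at every $q_t$, and

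$$P^*=\ell\,(1-Q)^k+P\sum_{i=0}^{k-1}(1-Q)^i$$

satisfies (11).

By (11), $P^*$ is a finite linear combination of monomials $\prod_{i=1}^j(q(x_i)-q_0(x_i))$ with $j\ge k$. Let $F$ be the same linear combination of the variables

$$\prod_{i=1}^j\big(I(\xi_i=x_i)-q_0(x_i)\big).\tag{12}$$

If $M$ is at least the degree of $P^*$, then for all $t$

$$E(Fe^{t\cdot S_M})=(Ee^{t\cdot\xi})^MP^*(q_t)=E(f_1e^{t\cdot S_M}).$$

Distinct exponentials are linearly independent, so $E(f_1\mid S_M)=E(F\mid S_M)$.

In (12), replace $\xi_1,\dots,\xi_j$ by $\xi_{n_1},\dots,\xi_{n_j}$, where $n_1<\dots<n_j\le M$. This yields $\binom Mj$ orthogonal variables bounded by 1, all with the same conditional expectation given $S_M$. Averaging them and using Jensen's inequality shows that this conditional expectation has mean square at most $\binom Mj^{-1}=O(M^{-k})$. As $F$ does not depend on $M$, the lemma follows. •

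Lemma 2 and theorem 3 together show that a small sample size forces spatial mixing.

**Corollary 1** *For every $\beta$ and $\varepsilon$, and every integer $k>\kappa_\beta(\varepsilon)$, we have $\psi_\beta(k)\le2\varepsilon$.*

### 3.2 Integer valued interactions

For integer valued $\Phi$, as in the Ising and Potts models, theorem 3 is sharp at every temperature. Fix $\beta$, and define the nonincreasing sequence

$$\varepsilon_k=\tfrac12\sup\big\{|\mu(\beta)-\tilde\mu(\beta)|:\ \mu^{(j)}(0)=\tilde\mu^{(j)}(0),\ 0\le j\le k\big\},\qquad k\ge0,$$

where the supremum is over pairs of problems of any size.

**Theorem 4** *Let $\Phi$ be integer valued and $\varepsilon>0$.*

- *(i) If $\varepsilon>\varepsilon_0$, then $N_\beta(d,\varepsilon)$ is bounded in $d$.*
- *(ii) If $k\ge1$ and $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$, then $cd^k\le N_\beta(d,\varepsilon)\le Cd^k$.*
- *(iii) If $\varepsilon<\inf_k\varepsilon_k$, then $N_\beta(d,\varepsilon)$ grows faster than every power of $d$.*

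Proof: The lower bounds follow from theorem 3. It remains to show that $\varepsilon>\varepsilon_k$ implies $N_\beta(d,\varepsilon)\le Cd^k$.

By lemma 2 and translation invariance, the vector $(\mu^{(j)}(0))_{j\le k}$ is determined by $A$ and by the region and boundary values within distance $k$ of $v$. It therefore lies in a finite set $\mathcal J$ that does not depend on $d$. Let $\gamma>0$ be the least distance between two points of $\mathcal J$ in the maximum norm.

Since $p$ is a product, $\mathrm{WD}(0,1)$ holds. By lemma 1 and Cauchy's estimates, there is an interval $[0,\eta/2]$ on which $\operatorname{var}_{\pi_t}H\le Cd$ and the first $k+1$ derivatives of $\mu$ are bounded uniformly over all problems.

Put $t=t_0/\sqrt d$, where $t_0\le1$ is a small constant with $2kt_0\le\eta/2$. If $t_0$ is small enough, the difference quotients

$$t^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\mu(it),\qquad0\le j\le k,$$

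are within $\gamma/4$ of $\mu^{(j)}(0)$. By (3), replacing $\mu(it)$ by $\hat\mu_{IS}(it)$ changes each of them by at most $C(d^k/N)^{1/2}$ in root mean square.

Take $N$ to be a large multiple of $d^k$. By Chebyshev's inequality, the point of $\mathcal J$ nearest to the estimated vector is then the true one, except with probability at most $\varepsilon-\varepsilon_k$. Return the midpoint between the infimum and the supremum of $\mu(\beta)$ over all problems corresponding to that point. The error is at most $\varepsilon_k$ when the point is correct, and at most 1 otherwise. •

**Example 3.** Consider the Ising model with $s=1$ and $\beta>0$. Suppose the nearest boundary sites on the two sides of $v$ are at distances $i,j$ and carry the values $\tau_1,\tau_2$. Then

$$E_{\pi_z}X_v=\frac{\tau_1t^i+\tau_2t^j}{1+\tau_1\tau_2t^{i+j}},\qquad t=\tanh z.$$

These functions of $t$ are uniformly bounded on each disc $|t|\le R<1$. The Schwarz lemma gives $\varepsilon_k\le C_R(R^{-1}\tanh\beta)^{k+1}$ for $R>\tanh\beta$. Taking $i=j=k+1$ and $\tau_1=\tau_2=\pm1$ gives $\varepsilon_k\ge\frac12(\tanh\beta)^{k+1}$. Hence

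$$\kappa_\beta(\varepsilon)\sim\frac{\log(1/\varepsilon)}{\log\coth\beta}\qquad\text{as }\varepsilon\to0.$$

Asymptotically, the exponent of $d$ is the correlation length multiplied by $\log(1/\varepsilon)$.

## 4 A common criterion for weighting and Gibbs sampling

We use the following classical result for the models of example 1 (Stroock and Zegarlinski (1992), with the equivalent forms of the mixing condition in Dobrushin and Shlosman (1987)). The Gibbs sampler has linear relaxation time at $\beta$ if and only if there are $C,c>0$ with this property: for all finite $\Lambda$, all $\tau$ and all $B\subseteq\Lambda$, changing $\tau$ at one site $u$ changes the distribution of $X_B$ by at most

$$Ce^{-c\operatorname{dist}(u,B)}\tag{13}$$

in total variation.

This property is equivalent to strong spatial mixing as defined above. In one direction, coupling the sites of $B$ one at a time bounds the change by $\sum_{v\in B}\psi_\beta(\operatorname{dist}(u,v))$. This gives (13), since only $O(k^{s-1})$ sites have distance $k$ from $u$.

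In the other direction, take two problems coinciding below distance $k$, and condition on all sites at distance at least $k$ from $v$. Of these, only the $O(k^{s-1})$ sites at distance exactly $k$ affect $X_v$. Changing them one at a time and using (13) gives $\psi_\beta(k)\le Ck^{s-1}e^{-ck}$.

**Theorem 5** *Consider a model as in example 1, and let $b>0$. The following are equivalent:*

- *(i) The Gibbs sampler has linear relaxation time at every $\beta\in[0,b]$.*
- *(ii) Strong spatial mixing holds at every $\beta\in[0,b]$.*
- *(iii) There is a $C$ such that $N_\beta(d,\varepsilon)\le(2d)^{C\log(1/\varepsilon)}$ for all $\beta\in[0,b]$, $d\ge1$ and $0<\varepsilon\le1/2$.*
- *(iv) For every $\beta\in[0,b]$, the exponent $\kappa_\beta(\varepsilon)$ is finite for all $\varepsilon>0$, and $\liminf_{\varepsilon\to0}\varepsilon\,\kappa_\beta(\varepsilon)^{s-1}=0$.*

*When these hold, the bound in (iii) is attained by (1) with the EIS weights, which are the same for all $v$ and $A$.*

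Proof: The equivalence of (i) and (ii) has just been recalled. Consider the auxiliary statement

(v) For every $\beta\in[0,b]$ there is an $L(\beta)$ such that $\mathrm{WD}(\beta,L(\beta))$ holds for all $\Lambda,\tau$.

Take $B_v=\{u\in\Lambda:\operatorname{dist}(u,v)<k\}$. Then $|B_v|\le(2rk)^s$, and all sites of $\partial B_v$ have distance $k$ from $v$. Conditioning on sites produces new problems, so $c_\beta(v,u)\le\psi_\beta(k)$ for $u\in\partial B_v$. Thus

$$\sum_{u\in\partial B_v}c_\beta(v,u)\le Ck^{s-1}\psi_\beta(k),\tag{14}$$

where $C$ depends only on $r$ and $s$. In particular, (ii) implies (v).

Suppose (iv) holds, and put $k=\lfloor\kappa_\beta(\varepsilon)\rfloor+1$. By corollary 1, the right hand side of (14) is at most $2C\varepsilon(1+\kappa_\beta(\varepsilon))^{s-1}$. This is below $1/4$ for some $\varepsilon$, so (iv) also implies (v).

Suppose (v) holds. Apply theorem 2 with $j=1$ and $k=\lceil C_1\log(1/\varepsilon)\rceil$. For large enough $C_1$, the first term of (7) is at most $\varepsilon/2$ for all $\varepsilon\le1/2$. The second term is at most $\varepsilon/2$ when $N\ge4\varepsilon^{-2}(2Cd)^k$. This proves (iii) and the final assertion.

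Finally, (iii) gives $\kappa_\beta(\varepsilon)\le C\log(1/\varepsilon)$ for $\varepsilon\le1/2$, and hence (iv). For large $k$, corollary 1 with $\varepsilon=e^{-k/(2C)}$ then gives $\psi_\beta(k)\le2e^{-k/(2C)}$, which is (ii). •

The last step uses only one value of $\beta$. Thus a bound $\kappa_\beta(\varepsilon)=O(\log(1/\varepsilon))$, achieved by any estimate, already implies linear relaxation time at that $\beta$. The implication from (iv) to (iii) shows that for $s\ge2$, an exponent $o(\varepsilon^{-1/(s-1)})$ throughout $[0,b]$ is automatically logarithmic.

We now turn to example 2 with $s\ge2$. Let $m_k(\beta)$ be the expectation of $X_0$ in the cube $\Lambda_k=\{u:\|u\|_\infty<k\}$ with boundary values $+1$. We need the following known facts.

(a) $m_k(\beta)$ is nondecreasing in $\beta$ and at least $(\tanh\beta)^k$, by Griffiths' inequalities. As $k\to\infty$ it decreases to a limit $m^*(\beta)$, which is positive for $\beta>\beta_c$. See Friedli and Velenik (2017).

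(b) $m_k(\beta)$ decays exponentially for $\beta<\beta_c$ (Aizenman, Barsky and Fernández (1987); see also corollary 1.6 of Ding, Song and Sun (2023)). Moreover, $m^*(\beta_c)=0$ (Yang (1952) for $s=2$; Aizenman, Duminil-Copin and Sidoravicius (2015) for $s\ge3$).

(c) If any spins inside $\Lambda_k$ are held fixed, changing the outer boundary from $-1$ to $+1$ changes the expectation of $X_0$ by at most $2m_k(\beta)$ (Ding, Song and Sun (2023), corollary 1.6).

By monotonicity in the boundary condition, (c) implies $\psi_\beta(k)=m_k(\beta)$.

**Theorem 6** *Consider the Ising model with $s\ge2$.*

- *(i) If $0<\beta<\beta_c$, then $c\log(1/\varepsilon)\le\kappa_\beta(\varepsilon)\le C\log(1/\varepsilon)$ for all small $\varepsilon$.*
- *(ii) If $\beta=\beta_c$, then $\kappa_\beta(\varepsilon)<\infty$ for every $\varepsilon>0$.*
- *(iii) If $\beta>\beta_c$ and $\varepsilon<m^*(\beta)/2$, then $N_\beta(d,\varepsilon)\ge c\exp(cd^{1/s})$.*

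Proof: The upper bound in (i) follows from (b) and theorem 5. The lower bound follows from (a) and corollary 1.

For (ii), choose $k$ with $m_k(\beta_c)\le\varepsilon/8$. Every problem coincides below distance $k$ with one having at most $(2k)^s$ sites. By (a), their answers differ by at most $\varepsilon/8$ for all $\beta\le\beta_c$. The derivative of the answer of the smaller problem is a covariance, bounded by a constant $C_k$. Hence every problem satisfies

$$|\mu(\beta_c)-\mu(\beta)|\le\varepsilon/4+C_k(\beta_c-\beta).$$

For a suitable $\beta<\beta_c$ this is at most $\varepsilon/2$. Then $N_{\beta_c}(d,\varepsilon)\le N_\beta(d,\varepsilon/2)$, and (i) applies.

For (iii), put $n=|\Lambda_k|$. Let the region consist of $\Lambda_k$ and $M=kl$ well separated single sites, where the integer $l$ is chosen below. Give each single site boundary values such that its $2s$ neighbours sum to 2. Consider the two problems with $h=I(x_0=1)$ in which the boundary of the cube is $+1$ and $-1$ respectively. Their answers differ by $m_k(\beta)\ge m^*(\beta)$.

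Reversing all spins in and around the cube preserves $H$. The total variation distance between the two distributions of one observation is therefore

$$T_1=\sup_{|g|\le1}E[X_0\,g(H)],$$

computed under the proposal in the first problem.

Reversing one spin changes $H$ by a multiple of 4, of size at most $4s$. We can thus write $H=H_0+4(K+S)$, where $H_0$ is constant, $S$ is binomial $(M,1/2)$, and $K$ is an integer valued function of the spins in the cube with $|EK|\le1$. The variable $S$ is independent of these spins. By lemma 2 and the reversal symmetry, $E_{\pi_z}X_0=O(z^k)$, so that

$$E(X_0K^j)=0,\qquad0\le j<k.\tag{15}$$

Put $G(i)=Eg(H_0+4(i+S))$, and let $\nabla$ denote the forward difference. The first differences of the binomial $(l,1/2)$ probabilities have absolute sum twice the largest probability, which is at most $2/\sqrt l$. As $S$ is a sum of $k$ independent variables with this distribution, $|\nabla^kG|\le(2/\sqrt l)^k$.

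By Newton's formula, $G$ differs from a polynomial of degree less than $k$, at each integer $i$, by at most

$$\Big|\binom ik\Big|\sup|\nabla^kG|\le\Big(\frac{2e(|i|+k)}{k\sqrt l}\Big)^k.$$

The polynomial contributes nothing to $E[X_0G(K)]$, by (15). The bounded differences inequality and $k\le n$ give $E(|K|+k)^k\le(C\sqrt{kn})^k$. Therefore

$$T_1\le\big(C_2\sqrt{n/M}\big)^k,$$

where $C_2$ depends only on $s$.

Take $l=\lceil e^2C_2^2n/k\rceil$. Then $T_1\le e^{-k}$, and the region has at most $Ck^s$ sites. For $N$ observations we have $T\le Ne^{-k}$, so (10) requires $N\ge(1-2\varepsilon/m^*(\beta))e^k$. Choosing the largest $k$ with $Ck^s\le d$ proves (iii). •

## 5 Concluding remarks

For the lattice models considered here, the exponential cost of a single product proposal has a removable cause in the mixing regime, namely the positivity of the weights in (1). Once signs are allowed, the rate $d^{O(\log(1/\varepsilon))}$ is available on exactly those intervals $[0,b]$ on which the Gibbs sampler has linear relaxation time.

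This does not make the two methods equally cheap. The Gibbs sampler then has a cost polynomial in $d$ and $1/\varepsilon$ jointly, whereas theorem 6 (i) shows that the exponent of $d$ must grow with the accuracy when only total weights are available. The EIS also produces estimates of local quantities rather than samples from the target, and its tuning requires bounds on $\eta$ and $\sigma$. It is of interest when the proposal and the weight come from a simulator whose components cannot be updated or evaluated separately.

The lower bounds of sections 3 and 4 concern estimates in the sense of definition 1. They do not apply to local weights, or to methods that compute the answer from a description of the problem. They are worst case bounds over all finite regions, and the regions used are disconnected. We have not treated the corresponding question for cubes only.

Finally, the upper bound in theorem 5 uses mixing along the whole path from proposal to target, while the converse needs only the target. We do not know whether, in example 1, strong spatial mixing at a single $\beta$ suffices for a polynomial sample size at that $\beta$.
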